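# Nonnegative ICA Can Amplify Its Prewhitening Error by a Random Power of the Sample Size

Claude

*Autonomous unpublished manuscript*

Nonnegative independent component analysis whitens the observations and then rotates them to minimize the mean squared negative part of the outputs. With $N$ samples, whitening puts a floor of order $N^{-1/2}$ on the separation error. We determine how far above this floor the method ends up, for a fixed number of independent sources. If the sources have finite moments and distribution functions of order $t^{a_i}$ near zero, we find the exact order of the largest error among the minimizers. Its exponent is explicit, and it can remain random in the limit, because it is selected by the signs of the sample covariances. For two sources with an atom at zero and one exponential source, the error has order $N^{-3/8}$ or $N^{-1/2}$, each with limiting probability one half, and no stationary point of the gradient algorithm does better. For arbitrary bounded well-grounded sources, the error of a minimizer is at most of order $N^{-1/4}$ plus an extreme lower quantile of the sources, and the exponent $1/4$ is sharp. Finally, in the power-law case, one linear program per output gives error of order at most $N^{-1/\max a_i}$. This is minimax optimal when the source with the largest $a_i$ is gamma distributed with shape below 2.

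## 1 Introduction

In independent component analysis (ICA), we observe $N$ independent samples of

$$\mathbf x=\mathbf A\mathbf s,\tag{1.1}$$

where $\mathbf A$ is an unknown nonsingular $n\times n$ matrix, $n\ge2$, and the sources $s_1,\dots,s_n$ are independent with unit variance. In nonnegative ICA, the sources are also nonnegative and *well grounded*: $\Pr(s_i<t)>0$ for every $t>0$. Plumbley (2002) proved that for such sources and an orthogonal matrix $\mathbf U$, the vector $\mathbf U\mathbf s$ is almost surely nonnegative if and only if $\mathbf U$ is a permutation matrix.

This suggests a two-stage method. One first forms $\mathbf z=\mathbf V\mathbf x$, where $\mathbf V$ is the inverse square root of the sample covariance of $\mathbf x$. The mean is not removed. One then seeks an orthogonal $\mathbf W$ for which $\mathbf y=\mathbf W\mathbf z$ minimizes

$$J=\hat E\{\|\mathbf f\|^2\},\qquad f_i=\min(0,y_i),\tag{1.2}$$

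where $\hat E$ is the sample average. Oja and Plumbley (2004) analyzed the gradient rule whose batch form is

$$\Delta\mathbf W=-\gamma\,\hat E\{\mathbf f\mathbf y^T-\mathbf y\mathbf f^T\}\mathbf W.\tag{1.3}$$

Later work treated its discrete-time convergence (Ye, 2006) and developed neural implementations of nonnegative ICA (Pehlevan, Mohan, & Chklovskii, 2017; Lipshutz, Pehlevan, & Chklovskii, 2022).

Oja and Plumbley noted that the prewhitening error bounds the separation error from below. In their experiment, the separation error exceeded this bound by only 20.3%. We ask whether the method always comes within a constant factor of the bound.

Experience with ordinary ICA suggests that it should. The floor is common to all orthogonal methods (Cardoso, 1994), and the standard prewhitened estimators attain its order $N^{-1/2}$ under suitable conditions (Chen & Bickel, 2005; Miettinen, Taskinen, Nordhausen, & Oja, 2015; Auddy & Yuan, 2023). On the other hand, Astakhov, Stögbauer, Kraskov, and Grassberger (2004) observed that whitened mixtures of dependent positive sources may admit no nonnegative rotation. We know of no earlier determination of the statistical error of the minimizer of equation 1.2.

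Let $\mathbf G=\mathbf{WVA}$ be the source-to-output matrix. We measure its error by the cross talk

$$d(\mathbf G)=\min_\pi\ \max_{i\ne j}\ \frac{|G_{\pi(i)j}|}{G_{\pi(i)i}},\tag{1.4}$$

where $\pi$ runs over permutations, and a ratio with nonpositive denominator counts as infinite. We say that the sources have *grounding exponents* $0\le a_1\le\dots\le a_n$ if, for some positive constants $c$ and $K$,

$$c\,t^{a_i}\le\Pr(s_i\le t)\le K\,t^{a_i},\qquad 0<t\le1.\tag{1.5}$$

A source with an atom at zero has exponent 0, a uniform or exponential source has exponent 1, and a gamma source of shape $a$ has exponent $a$. Put $T_i=a_i+\dots+a_n$ and

$$\beta_k=\prod_{i=k}^{n-1}\frac{2+T_i}{2+T_i+a_{i+1}-a_i},\qquad \beta_n=1.\tag{1.6}$$

Finally, let $\mathbf C$ be the sample covariance matrix of the sources. Let $p$ be the smallest index such that $C_{ip}>0$ for some $i<p$, with $p=n$ if there is none. This index is random, and we will see that

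$$\Pr(p>k)\to2^{-k(k-1)/2},\qquad 1\le k<n.\tag{1.7}$$

Our main result is the following.

**Theorem 1.** *Let the sources be independent and nonnegative, with unit variance, finite moments of all orders, and grounding exponents $a_1\le\dots\le a_n$. With $1/0=\infty$, put*

$$r_N=N^{-\min(\beta_p/2,\ 1/a_n)}.$$

*For every $\eta>0$ there is a constant $K$ such that, for all large $N$, the following hold with probability at least $1-\eta$.*

*(a) Every global minimizer of $J$ has $d(\mathbf G)\le Kr_N$, and some global minimizer has $d(\mathbf G)\ge r_N/K$.*

*(b) If $a_n\beta_p<2$, which is always so when $a_n<2$, then every stationary point of rule 1.3 has $d(\mathbf G)\ge r_N/K$.*

Under these assumptions, therefore, the minimizers all stay within a constant factor of the floor, in probability, if and only if $a_2=\dots=a_n\le2$. When $a_2<a_n<2$, the observed exponent $-\log d(\mathbf G)/\log N$ of a minimizer has a nondegenerate limiting distribution. By part b, the loss cannot then be avoided by steering the gradient search to another stationary point.

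Section 2 describes the whitening constraint and explains the effect with three sources. Section 3 bounds the cost function from below and gives a sharp error bound that needs no grounding exponents. Section 4 proves theorem 1. Section 5 shows how much accuracy can be recovered, and section 6 concludes.

## 2 Prewhitening and Shielding Rotations

Write $\delta=N^{-1/2}$. We say that a statement holds *with high probability* if, for every $\eta>0$, its constants can be chosen so that it has probability at least $1-\eta$ for all large $N$. The positive constants $c$ and $K$, and those implied by $O(\cdot)$ and $\asymp$, may depend on $n$, $\eta$, and the source distributions, and may change from line to line. We always take $N$ large.

As $\mathbf W$ ranges over the orthogonal matrices, $\mathbf G$ ranges over

$$\mathcal M=\{\mathbf G:\mathbf G\mathbf C\mathbf G^T=\mathbf I\}=\{\mathbf U\mathbf C^{-1/2}:\mathbf U\text{ orthogonal}\}.\tag{2.1}$$

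Through $\mathbf y=\mathbf G\mathbf s$, equation 1.2 defines $J(\mathbf G)$ for every matrix $\mathbf G$. This function is convex and continuously differentiable. It is also nonincreasing in each entry of $\mathbf G$, because $\mathbf s\ge0$.

For skew-symmetric $\mathbf S$, the derivative of $J$ at $\mathbf G$ in the direction $\mathbf S\mathbf G$ is $\sum_{i,j}S_{ij}\hat E\{f_iy_j-y_if_j\}$. The stationary points of rule 1.3 are thus the points of $\mathcal M$ where all these derivatives vanish. By a minimizer we always mean a global minimizer on $\mathcal M$, and every minimizer is stationary.

All sources in this letter have finite fourth moments. By the central limit theorem, $\sqrt N(\mathbf C-\mathbf I)$ has a gaussian limit whose entries above the diagonal are independent standard normal variables. This proves equation 1.7. It also shows that with high probability, for a constant $K_0\ge1$,

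$$\max_{i,j}|(\mathbf C-\mathbf I)_{ij}|\le K_0\delta,\qquad \min_{i\ne j}|C_{ij}|\ge\delta/K_0.\tag{2.2}$$

We work on this event from now on.

Permuting the rows of $\mathbf G$ affects neither $J$, $d$, nor stationarity. Whenever $d(\mathbf G)\le1$, we order the rows so that the identity attains the minimum in equation 1.4, and we write $\theta=\max_{i\ne j}|G_{ij}|$.

**Lemma 1.** *If $\mathbf G\in\mathcal M$ and $d(\mathbf G)\le1$, then $\theta\asymp d(\mathbf G)$, $\mathbf G=\mathbf I+O(\theta+\delta)$, and*

$$G_{ij}+G_{ji}=-C_{ij}+O(\theta^2+\delta^2),\qquad i\ne j.\tag{2.3}$$

*In particular, $d(\mathbf G)\ge c\delta$ on all of $\mathcal M$.*

**Proof.** Every row of $\mathbf G$ has norm $1+O(\delta)$. Its diagonal entry is positive and is the largest in absolute value. Hence $\theta\asymp d(\mathbf G)$ and $G_{ii}=1+O(\delta+\theta^2)$. Expanding $\mathbf{GCG}^T=\mathbf I$ to first order in $\mathbf G-\mathbf I$ and $\mathbf C-\mathbf I$ gives equation 2.3. Together with $|C_{ij}|\ge\delta/K_0$, this forces $\theta\ge c\delta$. ∎

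The last assertion is the whitening floor. Oja and Plumbley compare the two quantities

$$e_{Perm}=n^{-2}\|\mathbf I-\mathrm{abs}(\mathbf G)^T\mathrm{abs}(\mathbf G)\|_F^2,\qquad e_{White}=n^{-2}\|\mathbf I-\mathbf G^T\mathbf G\|_F^2 .$$

Since $\mathbf G^T\mathbf G=\mathbf C^{-1}$, we have $e_{White}\asymp1/N$. For small $\theta$, lemma 1 gives $e_{Perm}\asymp\theta^2$. So when $a_n<2$, theorem 1 says that every minimizer has

$$e_{Perm}/e_{White}\asymp N^{1-\beta_p}.$$

An informal example shows why this ratio can grow. Let $s_1$ and $s_2$ have atoms at zero, let $s_3$ be exponential, and suppose that $C_{12}>0$. By equation 2.3, one of $G_{12}$ and $G_{21}$ is negative and at least of order $\delta$. Left alone, this costs about $\delta^2$.

Now rotate so that $\theta s_3$ is added to the first two outputs. This *shields* them: they can be negative only when $s_3$ is below about $\delta/\theta$, so their cost falls to about $\delta^3/\theta$. The third output becomes roughly $s_3-\theta(s_1+s_2)$ and costs about $\theta^3$. The sum is smallest at $\theta\asymp\delta^{3/4}=N^{-3/8}$. The cost function thus hides a small error by making a much larger one. With more sources, the shields can themselves be shielded, which produces the product in equation 1.6.

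## 3 The Cost Function Near a Separating Matrix

Our lower bounds on $J$ come from one observation. Suppose that row $i$ of $\mathbf G$ has $G_{ij}\le-u<0$, and that $G_{ik}\le v_k$ with $v_k>0$ for all $k\ne j$. If $s_j\ge1$ and $s_k\le u/(2nv_k)$ for all $k\ne j$, then $y_i\le-u/2$. Writing $\hat P$ for the empirical distribution, we get

$$J(\mathbf G)\ge\frac{u^2}{4}\,\hat P\Big\{s_j\ge1,\ \ s_k\le\frac{u}{2nv_k}\text{ for all }k\ne j\Big\}.\tag{3.1}$$

Note that $\Pr(s_j\ge1)>0$, since a variable confined to $[0,1]$ has variance at most $1/4$. Let

$$F(t)=\min_k\Pr(s_k\le t).$$

**Lemma 2.** *Let the sources be independent, nonnegative, and well grounded, with unit variance and finite fourth moments. For every $\eta>0$ there are $c,K$ with the following property. If $N$ is large and the nonrandom number $t\in[\delta,1]$ satisfies $NF(t)\ge K$, then with probability at least $1-\eta$, every $\mathbf G\in\mathcal M$ satisfies*

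$$d(\mathbf G)\le Kt\quad\text{or}\quad J(\mathbf G)\ge c\min(d(\mathbf G),1)^2F(t).$$

**Proof.** Choose $d_0$ small and $K$ large, and first suppose that $Kt<d(\mathbf G)\le d_0$. By lemma 1, $|G_{ij}+G_{ji}|\le\theta/2$ for all $i\ne j$. Hence some $G_{ij}\le-\theta/2$.

Apply equation 3.1 with $u=\theta/2$, $v_i=2$, and all other $v_k=\theta$. The event there contains the box

$$\{s_j\ge1,\quad s_i\le t,\quad s_k\le1/(4n)\text{ for }k\ne i,j\},$$

which has probability at least $cF(t)$. There are only $n(n-1)$ such boxes. If $NF(t)$ is large enough, Chebyshev's inequality shows that, with the required probability, each has empirical mass at least half its probability. This gives the second alternative.

Now suppose that $d(\mathbf G)>d_0$. Then $\mathbf G$ is within $O(\delta)$ of an orthogonal matrix whose distance from the permutation matrices is bounded below. By Plumbley's theorem and compactness, the population cost is bounded away from zero on such matrices. By the law of large numbers and convexity, $J$ converges to the population cost uniformly on bounded sets. So with probability tending to one, $J(\mathbf G)\ge c$ for all these $\mathbf G$. ∎

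Since $F$ may tend to zero arbitrarily fast, the population cost can be arbitrarily flat at its minimum. One might expect it to amplify the whitening error without limit. In fact, the amplification is never worse than a square root. Let

$$Q(u)=\inf\{t>0:F(t)\ge u\},$$

so that $Q(1/N)$ describes how closely $N$ samples approach zero.

**Theorem 2.** *Let the sources be independent, nonnegative, well grounded, and bounded, with unit variance. With high probability, every minimizer satisfies*

$$d(\mathbf G)\le K\big(N^{-1/4}+Q(K/N)\big).\tag{3.2}$$

*The term $N^{-1/4}$ cannot be improved. There are three such sources and a sequence of sample sizes along which $Q(K/N)=O(N^{-3/2})$ for every fixed $K$, while with probability at least $1/3$, every minimizer has $d(\mathbf G)\ge cN^{-1/4}$.*

**Proof.** Put $\tau=N^{-1/4}$, so that $\delta=\tau^2$. Let $\mathbf e_i$ denote the coordinate vectors. For an index $k$, we shield all other outputs with source $k$:

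$$\mathbf G^{(k)}=\exp\Big[\tau\sum_{i\ne k}(\mathbf e_i\mathbf e_k^T-\mathbf e_k\mathbf e_i^T)\Big]\mathbf C^{-1/2}\in\mathcal M.$$

The off-diagonal entries are $\tau+O(\tau^2)$ in column $k$, $-\tau+O(\tau^2)$ in row $k$, and $O(\tau^2)$ elsewhere. As the sources are bounded, $y_i\ge\tau s_k/2-K\tau^2$ for $i\ne k$, and $y_k\ge s_k/2-K\tau$. Hence there is a constant $K_1$ such that, for every $k$,

$$\min_{\mathcal M}J\le K\tau^2\,\hat P\{s_k\le K_1\tau\}.\tag{3.3}$$

Take $t=K_1\tau+Q(K_2/N)$, where $K_2$ is the constant $K$ of lemma 2. Then $t\to0$ and $NF(t)\ge K_2$. Choose $k$ with $\Pr(s_k\le t)=F(t)$. By equation 3.3 and Markov's inequality, $\min J\le K\tau^2F(t)$ with high probability. Lemma 2 now gives equation 3.2.

For sharpness, let $s_1$ and $s_2$ be uniform on $\{0,2\}$. Let $s_3$ take the values $t_m=\sigma2^{-6^m}$, $m\ge0$, with probabilities proportional to $t_m^{1/2}$, where $\sigma$ makes the variance one. Then

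$$\Pr(s_3\le t_m)\asymp t_m^{1/2},\qquad \Pr(s_3<t_m)\asymp t_m^3.$$

Fix a small $\eta$, and take $N=\lceil(2K_1/t_m)^4\rceil$, so that $K_1\tau<t_m$ and $t_m\asymp\tau$. Since $F(t_{m+1})\asymp N^{-3/4}$, we have $Q(K/N)\le t_{m+1}=O(N^{-3/2})$ for large $m$. Equation 3.3 with $k=3$ gives $\min J\le K\tau^5$ with high probability.

Suppose that $C_{12}>0$, which has limiting probability $1/2$. Suppose also that a minimizer has $d(\mathbf G)\le\varepsilon\tau$, where $\varepsilon$ is a small constant. By equation 2.3, one of $G_{12}$ and $G_{21}$, say the first, is at most $-\delta/(4K_0)$. On the event $\{s_1=0,\ s_2=2,\ s_3\le t_m\}$, we then have

$$y_1\le-\delta/(2K_0)+K\varepsilon\tau^2\le-c\tau^2.$$

With probability tending to one, this event and its counterpart with $s_1,s_2$ exchanged have empirical mass at least $c\tau^{1/2}$. Thus $J(\mathbf G)\ge c\tau^{9/2}$, which contradicts $\min J\le K\tau^5$. ∎

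To obtain exact exponents, we must apply equation 3.1 to boxes that depend on the data. The next lemma permits this.

**Lemma 3.** *Under the assumptions of theorem 1, fix $b<1$. With probability tending to one,*

$$\hat P\{s_j\ge1,\ s_k\le t_k\text{ for all }k\ne j\}\ge c\prod_{k\ne j}t_k^{a_k}$$

*for all $j$ and all $t_k\in[1/N,1]$ for which the product is at least $N^{-b}$.*

**Proof.** Round each $t_k$ down to a power of two. By equation 1.5, the smaller box still has probability at least $c\prod t_k^{a_k}\ge cN^{-b}$. By Chebyshev's inequality, its empirical mass falls below half its probability with probability $O(N^{b-1})$. There are only $O((\log N)^n)$ rounded boxes, so a union bound completes the proof. ∎

## 4 The Exact Error of the Gradient Algorithm

We now prove theorem 1. Since $p$ has finitely many values, we fix one of them and argue on the event that it occurs. All probability estimates below are unconditional and are then intersected with this event. Write $\beta=\beta_p$.

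In the rotation constructed below, source $k\ge p$ shields the outputs before it with strength $\delta^{\lambda_k}$, where

$$\lambda_k=1\quad(k\le p),\qquad\lambda_k=\beta_p/\beta_k\quad(k\ge p).$$

Thus $1=\lambda_1\ge\dots\ge\lambda_n=\beta$. The cost of output $i$ will be governed by the exponent

$$L_i=(2+a_i)\lambda_i+\sum_{k>i}a_k(\lambda_i-\lambda_k).\tag{4.1}$$

For $p\le i<n$, equation 1.6 gives

$$L_i-L_{i+1}=(2+T_i)\lambda_i-(2+T_i+a_{i+1}-a_i)\lambda_{i+1}=0.$$

For $i<p$, we have $L_i=L_p-(a_p-a_i)$. Therefore, with $L=L_n=(2+a_n)\beta$,

$$L_i=L\quad(i\ge p),\qquad L_i\le L\quad(i<p).\tag{4.2}$$

If $p<n$, then $(2+a_n)\beta=L_p\ge2+a_n(1-\beta)$. If $p=n$, then $\beta=1$. In either case,

$$\beta\ge\frac{2+a_n}{2+2a_n}>\frac12,\qquad\text{so that}\qquad\delta^{2\beta}=o(\delta).\tag{4.3}$$

We first show that the cost can be made as small as $\delta^L$, and that every accurate stationary point has a cost this small.

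**Lemma 4.** *With high probability, $\min_{\mathcal M}J\le K\delta^L$, and every stationary point with $d(\mathbf G)\le\delta^\beta$ has $J(\mathbf G)\le K\delta^L$.*

**Proof.** Let $\Lambda=K_0+2$. Define a skew-symmetric matrix $\mathbf S^*$ by setting, for $i<k$, $S^*_{ik}=\Lambda\delta^{\lambda_k}$ if $k\ge p$, and $S^*_{ik}=0$ otherwise. By equation 4.3, the matrix $\mathbf G^*=\exp(\mathbf S^*)\mathbf C^{-1/2}\in\mathcal M$ satisfies

$$\mathbf G^*=\mathbf I+\mathbf S^*-\tfrac12(\mathbf C-\mathbf I)+o(\delta).$$

We compare it with the nonrandom matrix $\mathbf H$ that has diagonal entries $1/2$ and off-diagonal entries

$$H_{ik}=\begin{cases}0,& i,k<p,\\ \delta^{\lambda_k},& i<k,\ k\ge p,\\ -2\Lambda\delta^{\lambda_i},& k<i,\ i\ge p.\end{cases}$$

By the definition of $p$ and equation 2.2, $C_{ik}\le-\delta/K_0$ for distinct $i,k<p$. Also $\delta^{\lambda_k}\ge\delta$ for all $k$. It follows that

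$$G^*_{ik}\ge H_{ik}+\delta/(4K_0)\qquad\text{for all }i,k.\tag{4.4}$$

Rows $i<p$ of $\mathbf H$ are nonnegative and cost nothing. For $i\ge p$, the output of $\mathbf H$ is

$$y_i=\tfrac12s_i+\sum_{k>i}\delta^{\lambda_k}s_k-Z,\qquad Z=2\Lambda\delta^{\lambda_i}\sum_{k<i}s_k.$$

Its negative part has size at most $Z$. It vanishes unless $s_i\le2Z$ and $s_k\le Z\delta^{-\lambda_k}$ for all $k>i$. The upper bound in equation 1.5 extends to all $t>0$, and $Z$ is independent of $s_i,\dots,s_n$. Conditioning on $Z$, we obtain

$$E\{f_i^2\}\le K\,E\{Z^{2+T_i}\}\prod_{k>i}\delta^{-a_k\lambda_k}\le K\delta^{L_i}=K\delta^L.$$

By Markov's inequality, $J(\mathbf H)\le K\delta^L$ with high probability. Since $J$ is nonincreasing in each entry, $J(\mathbf G^*)\le J(\mathbf H)$. This proves the first claim.

Now let $\mathbf G$ be stationary with $d(\mathbf G)\le\delta^\beta$. The matrix $\mathbf R=\mathbf G^*\mathbf G^{-1}$ is orthogonal, and $\mathbf R=\mathbf I+O(\delta^\beta)$ by lemma 1. Put $\mathbf S=(\mathbf R-\mathbf R^T)/2$. Orthogonality gives

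$$\mathbf R=\mathbf I+\mathbf S-\tfrac12(\mathbf R-\mathbf I)^T(\mathbf R-\mathbf I),$$

so $\mathbf G+\mathbf{SG}=\mathbf G^*+O(\delta^{2\beta})$. By equations 4.3 and 4.4, this matrix dominates $\mathbf H$ entrywise. The derivative of the convex function $J$ at $\mathbf G$ in the direction $\mathbf{SG}$ is zero. Hence

$$J(\mathbf G)\le J(\mathbf G+\mathbf{SG})\le J(\mathbf H)\le K\delta^L.\qquad∎$$

The next lemma shows that a cost this small requires a shield of full strength.

**Lemma 5.** *Suppose that $\beta<1$ and $a_n\beta<2$, and let $K'$ be a constant. With high probability, every $\mathbf G\in\mathcal M$ with $d(\mathbf G)\le\delta^\beta$ and $J(\mathbf G)\le K'\delta^L$ has $d(\mathbf G)\ge c\delta^\beta$.*

**Proof.** Since $\beta<1$, we have $p<n$ and $a_n>0$, and there is an $l<p$ with $C_{lp}\ge\delta/K_0$. We use lemma 3 with a fixed $b\in(a_n\beta/2,1)$.

Let $\nu_i=\max_j\max(0,-G_{ij})$ be the size of the largest negative entry of row $i$. As $\theta^2=o(\delta)$, equation 2.3 gives

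$$\min(G_{lp},G_{pl})\le-\frac{\delta}{3K_0},\qquad G_{ik}\le\nu_k+K\delta\quad(i\ne k).\tag{4.5}$$

The second inequality says that source $k$ can shield another output only as much as its own output is contaminated.

We first show that $\nu_k\le K\delta^{\lambda_k}$ for every $k$. As in the Collatz–Wielandt argument for positive matrices, we examine the row that is extreme relative to the expected profile. Put

$$\rho=\max_k\nu_k^{1/\lambda_k}.$$

Then $\rho\le1$. Also $\rho\ge c\delta$, by equation 4.5 and $\lambda_l=\lambda_p=1$. So equation 4.5 implies

$$G_{ik}\le K\rho^{\lambda_k},\qquad i\ne k.\tag{4.6}$$

Let row $i$ attain the maximum, so that $G_{ij}=-\rho^{\lambda_i}$ for some $j\ne i$. In equation 3.1, take

$$u=\rho^{\lambda_i},\qquad v_i=2,\qquad v_k=K\rho^{\lambda_k}\ \ (k>i),\qquad v_k=K\rho^{\lambda_i}\ \ (k<i).$$

The side lengths $t_k=u/(2nv_k)$ lie in $[c\delta,1]$, and

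$$\prod_{k\ne j}t_k^{a_k}\ge c\rho^{L_i-2\lambda_i}.$$

Here $L_i-2\lambda_i\le L-2\beta=a_n\beta$, so the product is at least $c\delta^{a_n\beta}\ge N^{-b}$. Lemma 3 applies and gives $J(\mathbf G)\ge c\rho^{L_i}\ge c\rho^L$. Hence $\rho\le K\delta$, and equation 4.6 becomes $G_{ik}\le K\delta^{\lambda_k}$.

We now use equation 3.1 a second time. By equation 4.5, we can choose $\{i,j\}=\{l,p\}$ with $G_{ij}\le-u$, where $u=\delta/(3K_0)\le\theta$. Neither index is $n$. Take $v_i=2$, $v_n=\theta$, and $v_k=K\delta^{\lambda_k}$ for the remaining $k\ne j$. The side lengths again lie in $[c\delta,1]$, and now

$$\prod_{k\ne j}t_k^{a_k}\ge c\,\delta^{a_i}\Big(\frac\delta\theta\Big)^{a_n}\prod_{p<k<n}\delta^{a_k(1-\lambda_k)}=c\,\delta^{L_i-2}\Big(\frac{\delta^\beta}{\theta}\Big)^{a_n}.$$

Since $\theta\le K\delta^\beta$ and $L_i-2\le a_n\beta$, lemma 3 applies once more. Using $L_i\le L$, we obtain

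$$K'\delta^L\ge J(\mathbf G)\ge c\,\delta^L(\delta^\beta/\theta)^{a_n}.$$

As $a_n>0$, this gives $\theta\ge c\delta^\beta$. ∎

**Proof of theorem 1.** In part b, $r_N=\delta^\beta$. If $\beta=1$, the claim is the floor in lemma 1. If $\beta<1$, a stationary point either has $d(\mathbf G)>\delta^\beta$, or it has $d(\mathbf G)\ge c\delta^\beta$ by lemmas 4 and 5.

For the upper bound in part a, let $t$ be a large constant multiple of $r_N$. We have $F(t)\ge ct^{a_n}$ and $Nr_N^{a_n}\ge1$. So $NF(t)$ exceeds the constant in lemma 2; if $a_n=0$, it tends to infinity. By lemma 4, a minimizer has

$$J(\mathbf G)\le K\delta^{(2+a_n)\beta}\le Kr_N^{2+a_n}.$$

Both alternatives of lemma 2 then give $d(\mathbf G)\le Kr_N$.

The lower bound in part a follows from part b when $a_n\beta<2$. It remains to treat $a_n\beta\ge2$, where $r_N=N^{-1/a_n}$. For $u\le1/2$,

$$\Pr(s_n<u\|\mathbf s\|_1)\le\Pr\Big(s_n<2u\sum_{k<n}s_k\Big)\le Ku^{a_n}.$$

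With high probability, therefore, all samples satisfy $s_n\ge u\|\mathbf s\|_1$ with $u=cr_N$.

Take any minimizer. If it has $\theta>u/32$, we are done. Otherwise, every sample has $y_n\ge u\|\mathbf s\|_1/4$ and $|y_1|\le2\|\mathbf s\|_1$. With $\alpha=\arctan(u/8)$, rotate these two outputs into

$$y_1'=y_1\cos\alpha+y_n\sin\alpha,\qquad y_n'=y_n\cos\alpha-y_1\sin\alpha.$$

Then $y_n'\ge0$, and the negative part of $y_1'$ is no larger than that of $y_1$. So the rotated matrix is also a minimizer. It is close to $\mathbf I$, and its $(1,n)$ entry is at least $(u/16-u/32)\cos\alpha$. Its cross talk is therefore at least $cr_N$. ∎

## 5 A Refinement with the Optimal Rate

Let $\mathbf y$ be the output of any minimizer of $J$. We now drop the whitening constraint and refine each output separately, by the linear program

$$\min_{(b_j)_{j\ne i}}\ \hat E\Big\{y_i+\sum_{j\ne i}b_jy_j\Big\}\quad\text{subject to}\quad y_i+\sum_{j\ne i}b_jy_j\ge0\ \text{ on all samples}.\tag{5.1}$$

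This is the linear programming estimator of nonregular regression (Smith, 1994; Knight, 2001), applied to the outputs. Row-by-row linear programs were used for nonnegative separation by Wang, Chi, Chan, and Wang (2010). The lower bound below is the classical two-point argument for a density with a singular endpoint (Ibragimov & Has'minskii, 1981). We adapt these ideas to measure how much is lost in theorem 1.

**Theorem 3.** *Make the assumptions of theorem 1.*

*(a) With high probability, the refined output for source $i$ is $\sum_jg_js_j$, where $g_i>0$ and $\max_{j\ne i}|g_j|/g_i\le KN^{-1/a_i}$. If $a_i=0$, this ratio is exactly zero. In particular, the refined matrix has cross talk at most $KN^{-1/a_n}$.*

*(b) Suppose that $s_n$ is gamma distributed with shape $a_n\in(0,2)$. For every estimator $\mathbf B$ of the unmixing matrix, even one that knows the source distributions, and every large $N$, there is an $\mathbf A$ for which $d(\mathbf{BA})\ge cN^{-1/a_n}$ with probability at least $1/3$.*

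**Proof.** (a) By theorem 1 and lemma 1, $\mathbf G\to\mathbf I$ in probability. Hence $\mathbf h=\mathbf G^{-1}\mathbf e_i\to\mathbf e_i$. Let $\bar{\mathbf s}$ be the sample mean of the sources. In source coordinates, program 5.1 minimizes $\mathbf g^T\bar{\mathbf s}$ subject to $\mathbf g^T\mathbf h=1$ and $\mathbf g^T\mathbf s\ge0$ on all samples.

The point $\mathbf e_i/h_i$ is feasible and the objective is nonnegative on the feasible set, so an optimum $\mathbf g$ exists. Comparing it with $\mathbf e_i/h_i$ gives

$$\sum_{j\ne i}g_j\,(\bar s_j-\bar s_ih_j/h_i)\le0.$$

The factors in parentheses tend to $E\{s_j\}>0$. Let $\nu=\max_{j\ne i}\max(0,-g_j)$. It follows that $|g_k|\le K\nu$ for $k\ne i$, and that $|g_i-1|\le o(1)(1+\nu)$.

Suppose that $\nu=-g_j>0$. By the observation preceding equation 3.1, feasibility leaves no sample in the box

$$\{s_j\ge1,\quad s_i\le c\nu/(1+\nu),\quad s_k\le c\text{ for }k\ne i,j\}.$$

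By equation 1.5, however, with high probability there is for every $j\ne i$ a sample with $s_j\ge1$, with $s_k\le c$ for $k\ne i,j$, and with $s_i\le KN^{-1/a_i}$. If $a_i=0$, there is such a sample with $s_i=0$. Thus $\nu\le KN^{-1/a_i}$, and $\nu=0$ if $a_i=0$.

(b) Write $a=a_n$, and let $\psi$ be the square root of the density of $s_n$. We claim that

$$\int(\psi(t)-\psi(t-w))^2\,dt\le Kw^a,\qquad w>0.$$

For $w\ge1$, this is trivial. For $w<1$, the range $t\le2w$ contributes $O(w^a)$. The remaining range contributes at most $w^2\int_w^\infty\psi'(t)^2dt$. This is also $O(w^a)$, since $\psi'(t)^2\le Kt^{a-3}$ and $a<2$.

Take $\mathbf A_0=\mathbf I$ and $\mathbf A_1=\mathbf I+\varepsilon\mathbf e_n\mathbf e_1^T$, with $\varepsilon=cN^{-1/a}$. Conditioning on the first $n-1$ sources shows that the squared Hellinger distance between the two laws of $\mathbf x$ is at most $KE\{(\varepsilon s_1)^a\}$. For small $c$, the two laws of the whole sample are therefore within total variation distance $1/3$.

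If $d(\mathbf{BA}_0)<\varepsilon/3$, then some row of $\mathbf B$ is a positive multiple of $(b_1,\dots,b_{n-1},1)$ with all $|b_j|<\varepsilon/3$. In $\mathbf{BA}_1$, this row has $b_1+\varepsilon$ in place of $b_1$, so $d(\mathbf{BA}_1)\ge\varepsilon/3$. The two success events are disjoint, and one of the two failure probabilities is at least $(1-1/3)/2=1/3$. ∎

Table 1 compares theorems 1 and 3 in a few cases.

Table 1: Exponent $\kappa$ of the error $N^{-\kappa}$ when the last source is exponential. Limiting probabilities are in parentheses.

| Grounding exponents | Minimizer of $J$ | Optimal, attained by program 5.1 |
|---|---|---|
| $1,1,1$ | $1/2$ | $1$ |
| $\frac12,\frac12,1$ | $7/16\ (\frac12)$ or $1/2\ (\frac12)$ | $1$ |
| $0,0,1$ | $3/8\ (\frac12)$ or $1/2\ (\frac12)$ | $1$ |
| $0,0,\frac12,1$ | $49/128\ (\frac12)$, $7/16\ (\frac38)$, or $1/2\ (\frac18)$ | $1$ |

## 6 Discussion

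We have studied the statistical accuracy of nonnegative ICA by prewhitening and rotation. The near agreement between separation error and whitening error that Oja and Plumbley (2004) observed does not hold in general. For sources with power-law grounding, a chance positive correlation between two strongly grounded sources makes the cost function mix a more weakly grounded source into the other outputs. Theorem 1 gives the exact order of this effect, and theorem 2 gives its worst case for bounded sources. For two sources with atoms at zero and one exponential source, the error can be improved from $N^{-3/8}$ to $N^{-1}$, and no further.

Our results concern a fixed number of noise-free sources, and they determine orders of magnitude only. The dependence of the constants on $n$, and the limiting distribution of the rescaled error, remain open.
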